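# A distribution-free efficiency barrier for exponential squared loss in function-on-scalar regression with analytic errors

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Analytic covariance; asymptotic relative efficiency; exponential squared loss; functional data analysis; robust estimation.

*MSC 2020:* Primary 62G35; secondary 62R10, 30D35.

*Abstract:* Exponential squared loss, applied at each point of a functional response, is expected to lose little against least squares under normal errors and to gain under heavy tails. We ask whether this holds for all linear contrasts of a functional coefficient at once. Suppose that the error process has constant variance, is not a random constant, and is observed with at most Gaussian measurement error. If its covariance is entire, as the squared exponential is, then the worst-case efficiency tends to zero as the grid and the knots become dense. This is true for every fixed tuning parameter and every error law satisfying the usual score conditions. For a stationary covariance analytic in a strip, positive efficiency forces growth at most $\log(1/\delta)\log\log(1/\delta)$ at distance $\delta$ from the boundary, which excludes all rational quadratic covariances. A non-Gaussian construction shows that this order cannot be lowered.

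## 1. INTRODUCTION

When responses are curves, as in diffusion tensor imaging, the effect of a predictor is itself a curve. Questions about that effect concern its values, its curvature, or differences between regions. All of these are linear contrasts of a coefficient in the function-on-scalar model

$$Y(t)=\boldsymbol X^T\boldsymbol\beta(t)+\epsilon(t),\qquad t\in[0,1].\tag{1}$$

Cai, Xue & Cao (2022) fitted Equation (1) with B-splines and a group penalty. They applied the exponential squared loss (ESL) $1-\exp(-x^2/h)$ of Wang et al. (2013) to each residual separately. In their simulations, its integrated squared error is close to that of least squares without outliers and much smaller with them.

The theory of such pointwise losses is growing. Park, Chen & Simpson (2020) derived Gaussian limits for marginal M-estimators and their contrasts. Kalogridis & Van Aelst (2023) and Kalogridis, Nagy & Cavazzutti (2026) obtained optimal estimation rates, and Mostafaiy & Dawood (2026) obtained optimal testing rates. These results do not bound the variance ratio against least squares uniformly over contrasts.

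The closest earlier results are multivariate. Bickel (1964) showed that coordinatewise medians and Hodges–Lehmann estimators can have arbitrarily small efficiency at normal laws in three or more dimensions. Bhattacharyya & Johnson (1968) found a similar effect for normal scores at nearly degenerate laws. Both papers choose an unfavourable distribution. Guo & Zhang (2019) and Bevilacqua & Araya (2026) compared the covariances of Gaussian processes with those of their nonlinear transforms. However, robust methods are meant for non-Gaussian data, and none of this work says what a favourable error law could achieve.

In this article, we fix the covariance and allow any error law with that covariance. For a scalar response with given variance, suitable laws make the efficiency of ESL as large as we wish. For a functional response with squared exponential or rational quadratic covariance, and at most Gaussian measurement error, we prove that no law satisfying the score conditions makes the limiting worst-case efficiency positive. For stationary analytic covariances, we also find the best possible growth bound implied by positive efficiency.

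The proofs continue the error process into the complex plane. The growth of the composition of two entire functions is classical (Pólya, 1926; Clunie, 1970). Two further difficulties arise here. Variances may be dominated by rare paths, and in a strip there are unbounded paths that the ESL score does not enlarge at all.

Section 2 defines the efficiency, and Section 3 states the main results. Section 4 considers tuning and an alternative loss, Section 5 gives a numerical example, and Section 6 concludes. The proofs are in the Appendix.

## 2. ESTIMATION METHOD AND EFFICIENCY

We observe

$$Y_{ik}=\boldsymbol X_i^T\boldsymbol\beta(t_k)+\epsilon_i(t_k)+\zeta_{ik},\qquad i=1,\dots,n,\quad t_k=\frac{k-1}{m-1},\quad k=1,\dots,m.$$

The predictors, error processes and measurement errors are mutually independent copies of $\boldsymbol X$, $\epsilon$ and $\zeta$. The variable $\zeta$ has mean zero and finite variance $\sigma^2\ge0$. We consider the oracle fit, so $\boldsymbol X$ contains the relevant predictors, and $\boldsymbol\Sigma=\mathbb E(\boldsymbol X\boldsymbol X^T)$ is positive definite.

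Each coefficient is expanded in $J$ B-splines of fixed order. Let $\mathbf B$ be the $m\times J$ matrix of their values on the grid, assumed to have rank $J$. The ESL estimator minimizes the sum of the losses of all $nm$ residuals. Up to a constant, its score is $\psi_h(x)=xe^{-x^2/h}$. Define

$$\bar\psi(x)=\mathbb E\psi_h(x+\zeta),\qquad F(t)=\mathbb E\bar\psi'(\epsilon(t)),\qquad \xi(t)=\bar\psi(\epsilon(t))/F(t).$$

Let $R$ and $K$ be the covariance functions of $\epsilon$ and $\xi$, and let $\mathbf R$ and $\mathbf K$ be their matrices on the grid. Let $\mathbf F=\mathrm{diag}\{F(t_k)\}$, and let $\mathbf G$ be the covariance matrix of the scores $\psi_h(\epsilon_i(t_k)+\zeta_{ik})$, $k\le m$.

The sandwich covariance in Theorem 2(ii) of Cai, Xue & Cao (2022) is $n^{-1}\boldsymbol\Sigma^{-1}\otimes\mathbf V_h$. That of least squares is $n^{-1}\boldsymbol\Sigma^{-1}\otimes\mathbf V_{LS}$. Here

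$$\mathbf V_h=(\mathbf B^T\mathbf F\mathbf B)^{-1}\mathbf B^T\mathbf G\mathbf B(\mathbf B^T\mathbf F\mathbf B)^{-1},$$

$$\mathbf V_{LS}=(\mathbf B^T\mathbf B)^{-1}\mathbf B^T(\mathbf R+\sigma^2\mathbf I)\mathbf B(\mathbf B^T\mathbf B)^{-1}.$$

We define the worst-case efficiency and its continuous counterpart by

$$\mathcal E_{m,J}(h)=\inf_{\boldsymbol c}\frac{\boldsymbol c^T\mathbf V_{LS}\boldsymbol c}{\boldsymbol c^T\mathbf V_h\boldsymbol c},\qquad \mathcal E(h)=\inf_\mu\frac{\mathrm{var}\int\epsilon\,d\mu}{\mathrm{var}\int\xi\,d\mu}.\tag{2}$$

Here $\mu$ ranges over finitely supported signed measures on $[0,1]$, and zero denominators are excluded.

This criterion also bears on variable selection. When both matrices are invertible, $\mathcal E_{m,J}(h)$ is the minimum of $\boldsymbol\gamma^T\mathbf V_h^{-1}\boldsymbol\gamma/\boldsymbol\gamma^T\mathbf V_{LS}^{-1}\boldsymbol\gamma$. It is therefore the smallest ratio of the noncentralities of the two Wald tests that a predictor is irrelevant.

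## 3. ASYMPTOTIC PROPERTIES

Fix $h>0$. We use the following conditions.

- (C1) The process $\epsilon$ has mean zero and continuous covariance, and $\mathbb E\{\epsilon(s)-\epsilon(t)\}^2>0$ for some $s,t$.
- (C2) $\mathbb E\bar\psi(\epsilon(t))=0$ and $F(t)>0$ for every $t$.
- (C3) The measurement error $\zeta$ is normal or identically zero.

Condition (C1) excludes a pure random intercept. Condition (C2) is condition (C4) of Cai, Xue & Cao (2022), required only at the value of $h$ in use. Condition (C3) places no restriction on the law of $\epsilon$.

**Proposition 1.** *Assume (C1) and (C2).*

*(i) If $m\to\infty$ and the largest knot spacing tends to zero, then $\limsup\mathcal E_{m,J}(h)\le\mathcal E(h)$.*

*(ii) If $F$ is constant, then $\mathcal E_{m,J}(h)\ge\min\{\mathcal E(h),F^2\}$ for all grids and knots.*

We call $R$ *entire* if it extends holomorphically to $\mathbb C^2$. It has *finite order* if, in addition, $|R(z,w)|\le C\exp(|z|^N+|w|^N)$ for some $C$ and $N\ge1$.

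**Theorem 1.** *Assume (C1) and (C2), and let $R$ be entire. Then $\mathcal E(h)=0$ in each of the following cases:*

*(i) the variance $R(t,t)$ is constant and (C3) holds;*

*(ii) $F$ is constant, as it is when all $\epsilon(t)$ have the same law;*

*(iii) $R$ has finite order, some $\epsilon(t_0)$ has a law without atoms, and (C3) holds.*

**Remark 1.** *Case (i) covers every process with squared exponential or stationary band-limited covariance, subject to (C1)–(C3). Its law need not be stationary. Case (ii) allows non-Gaussian measurement errors. Case (iii) allows varying variance, as in finite expansions in trigonometric or polynomial eigenfunctions with jointly continuous scores.*

Next, suppose that $R(s,t)=\int e^{i\omega(s-t)}\nu(d\omega)$ for a finite symmetric measure $\nu$. Put

$$M(y)=\int e^{y\omega}\nu(d\omega),\qquad y_0=\sup\{y:M(y)<\infty\},\qquad \ell(\delta)=\log(1/\delta)\,\log\log(1/\delta).$$

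Thus $M(y)$ is the covariance at the imaginary lag $iy$.

**Theorem 2.** *Assume (C1)–(C3), and let $R$ be stationary with $0<y_0<\infty$. If $\mathcal E(h)>0$, then*

$$M(y_0-\delta)=O\{\ell(\delta)\}\qquad\text{as }\delta\downarrow0.\tag{3}$$

*In particular, $\mathcal E(h)=0$ whenever $R(s,t)=v\{1+\theta^2(s-t)^2\}^{-b}$ with $v,\theta,b>0$.*

The next result shows that both logarithmic factors are needed.

**Theorem 3.** *Assume (C3), and let $\eta$ be any positive function with $\eta(\delta)\to0$ as $\delta\downarrow0$. There is a bounded, symmetric, strictly stationary process with unit variance that satisfies (C1) and (C2), has $y_0=1$ and $\mathcal E(h)>0$, and has*

$$\limsup_{\delta\downarrow0}\frac{M(1-\delta)}{\eta(\delta)\ell(\delta)}=\infty.$$

**Remark 2.** *Gaussian errors do not reveal this boundary. For them, $K-cR^3$ is nonnegative definite for some $c>0$, by Equation (4) below. The argument of Section A.2, applied to $\epsilon(t)^{\otimes3}$, then shows that positive efficiency requires $M^3\le CM$. Hence $M$ must be bounded on $[0,y_0)$.*

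**Remark 3.** *Some restriction on the covariance is necessary. Let $\sigma=0$ and $\epsilon(t)=L\tau(t)$, where $\tau$ is a stationary symmetric Markov process on $\{-1,1\}$ independent of $L$. The covariance is exponential, and $\mathcal E(h)=F^2\,\mathbb EL^2/\mathbb E\psi_h(L)^2$. This is the scalar efficiency, which can be arbitrarily large.*

For the squared exponential covariance, we can name inefficient contrasts and give a rate. For strictly stationary errors, let $\mathcal D_j=\mathrm{var}\,\epsilon^{(j)}(t)/\mathrm{var}\,\xi^{(j)}(t)$, with derivatives taken in mean square. Set $\mathcal D_j=0$ if $\xi^{(j)}$ does not exist. This is the limit of the second ratio in Equation (2) along $j$th differences.

**Theorem 4.** *Assume (C2) and (C3). Let $\epsilon$ be strictly stationary with $R(s,t)=v\exp\{-\theta^2(s-t)^2/2\}$, where $v,\theta>0$. For every $\kappa\in(0,1)$,*

$$\mathcal D_j\le j^{-(1-\kappa)j}\quad\text{for infinitely many }j.$$

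*The exponent is best possible, since $\mathcal D_j\ge(Cj)^{-j}$ for Gaussian $\epsilon$ and all $j\ge1$.*

## 4. THE CHOICE OF TUNING PARAMETER AND LOSS

In the cases where Theorems 1 and 2 give zero efficiency, they do so for every $h$ satisfying (C2). No fixed tuning parameter removes the problem.

The cause is that different points of one curve receive different weights. To see this, apply ESL once per curve, to its root mean squared residual. This is a norm-based M-estimator in the spirit of Sinova, González-Rodríguez & Van Aelst (2018). An elementary bound holds for it.

**Proposition 2.** *Suppose that the vector $\tilde{\boldsymbol\epsilon}=(\epsilon_i(t_k)+\zeta_{ik})_{k\le m}$ is symmetric about zero, and put $\bar v=\mathbb E\|\tilde{\boldsymbol\epsilon}\|^2/m$. If $h>3\bar v$, the worst-case efficiency computed from the sandwich covariance of curvewise ESL is at least $(1-3\bar v/h)^2$, for all grids and knots.*

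The price is that a short outlying stretch lowers the weight of the whole curve.

## 5. NUMERICAL EXAMPLE

Let $\sigma=0$ and $\epsilon=LZ$. Here $Z$ is a centred Gaussian process with unit variance and correlation $\rho$, and $L>0$ is an independent scale. With $a=2L^2/(h+2L^2)$, Gaussian integration gives

$$F=\mathbb E(1-a)^{3/2},\qquad F^2K=\mathbb E\big\{L^2(1-a)^3\rho\,(1-a^2\rho^2)^{-3/2}\big\}.\tag{4}$$

If $\rho$ is squared exponential, replacing $\rho$ by $\rho^k$ multiplies the variance of the $j$th derivative by $k^j$. Hence, for every length scale,

$$\frac1{\mathcal D_j}=\frac1{F^2\,\mathbb EL^2}\,\mathbb E\Big\{L^2(1-a)^3\sum_{l\ge0}\binom{l+1/2}{l}a^{2l}(2l+1)^j\Big\}.\tag{5}$$

TABLE 1: The efficiency $\mathcal D_j$ from Equation (5) with $h=8$.

| Errors | $j=0$ | $j=1$ | $j=2$ | $j=3$ | $j=4$ |
|---|---|---|---|---|---|
| $L=1$ | 0.94 | 0.84 | 0.62 | 0.33 | 0.12 |
| $L=4$ with probability 0.1, otherwise $L=1$ | 1.94 | 1.15 | 0.22 | 0.016 | 0.0008 |

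With 10% outlying curves, ESL nearly halves the variance of an estimated value. At the same law, it more than quadruples the variance of an estimated second derivative.

## 6. DISCUSSION

For several standard covariance models, pointwise ESL is arbitrarily less efficient than least squares in some contrast, and no error law satisfying our conditions prevents this. For stationary analytic covariances, the order in Equation (3) cannot be improved.

These results concern first-order variances with $h$ fixed. They are compatible with a small integrated squared error, which gives little weight to contrasts of small variance. Theorem 1 applies to the uncontaminated error model simulated by Cai, Xue & Cao (2022). It does not imply a visible loss on their grid of 50 points, where measurement error dominates.

Condition (3) is necessary, and we do not claim that it is sufficient. It remains open to characterize the covariances that admit some law with positive efficiency, and to find the rate at which $\mathcal E_{m,J}(h)$ decreases.

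## APPENDIX

The letters $c$ and $C$ denote positive constants that may change from line to line. For a random variable, $\|\cdot\|$ is the norm in complex $L^2$.

### A.1. Proofs of the Propositions

*Proof of Proposition 1.* The functions $\psi_h$ and $\psi_h'$ are bounded and Lipschitz, so $F$ and $K$ are continuous. Conditioning on $\epsilon$ gives

$$\mathbf G=\mathbf F\mathbf K\mathbf F+\mathrm{diag}(\tau_k^2),$$

where $\tau_k^2\le\sigma^2$ because $|\psi_h'|\le1$. If $F$ is constant, it follows that $\min\{\mathcal E(h),F^2\}\,\mathbf G/F^2\le\mathbf R+\sigma^2\mathbf I$ as quadratic forms. This proves (ii).

For (i), take a continuous function $u$ with grid values $\boldsymbol u$, and put $\boldsymbol c=\mathbf B^T\boldsymbol u/m$. Then $\boldsymbol c^T\mathbf V_h\boldsymbol c=\boldsymbol p^T\mathbf G\boldsymbol p/m^2$, where $\boldsymbol p$ is the $\mathbf F$-weighted projection of $\mathbf F^{-1}\boldsymbol u$ on the columns of $\mathbf B$.

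Splines approximate $u/F$ uniformly as the knot spacing tends to zero. Therefore $m^{-1}\|\boldsymbol p-\mathbf F^{-1}\boldsymbol u\|^2\to0$, and

$$\boldsymbol c^T\mathbf V_h\boldsymbol c\to\iint u(s)K(s,t)u(t)\,ds\,dt.$$

The same holds for $\mathbf V_{LS}$ with $R$ in place of $K$. Finally, let $u(t)\,dt$ converge weakly to a given $\mu$. ∎

*Proof of Proposition 2.* Change basis so that $\mathbf B^T\mathbf B=m\mathbf I$. Put $\boldsymbol z=\mathbf B^T\tilde{\boldsymbol\epsilon}/m$ and $W=\exp\{-\|\tilde{\boldsymbol\epsilon}\|^2/(mh)\}$. Then $\mathbf V_{LS}=\mathbb E\boldsymbol z\boldsymbol z^T$ has norm at most $\bar v$, and $\mathbb EW\ge1-\bar v/h$. The estimating function $\boldsymbol X\otimes W\boldsymbol z$ is centred by symmetry. The matrix that replaces $\mathbf V_h$ is

$$\mathbf A^{-1}\mathbb E(W^2\boldsymbol z\boldsymbol z^T)\mathbf A^{-1},\qquad \mathbf A=(\mathbb EW)\mathbf I-\frac2h\mathbb E(W\boldsymbol z\boldsymbol z^T),$$

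and $\mathbf A$ is positive definite.

Write $|\boldsymbol b|_*^2=\boldsymbol b^T\mathbf V_{LS}\boldsymbol b$. Since $W\le1$, the Cauchy–Schwarz inequality gives $|\mathbb E(W\boldsymbol z\boldsymbol z^T)\boldsymbol b|_*\le\bar v|\boldsymbol b|_*$. For $\boldsymbol c=\mathbf A\boldsymbol b$, we obtain $|\boldsymbol c|_*\ge(1-3\bar v/h)|\boldsymbol b|_*$. The sandwich variance of this contrast is $\mathbb E\{W^2(\boldsymbol b^T\boldsymbol z)^2\}\le|\boldsymbol b|_*^2$. ∎

### A.2. Analytic Continuation

Under (C3), Gaussian convolution gives $\bar\psi=(h/h')^{3/2}\psi_{h'}$ with $h'=h+2\sigma^2$. The constant cancels in $\xi$. Whenever (C3) is assumed, we may therefore take $\sigma=0$. By rescaling $\epsilon$ and $h$, we may take a constant variance to be one.

Let $\mathcal H$ be the closed complex span of $\{\epsilon(t):t\in[0,1]\}$.

If $R$ is entire, then $\|\epsilon^{(j)}(t_0)/j!\|^2$ is the $(j,j)$ Taylor coefficient of $R$ at $(t_0,t_0)$. It is $O(r^{-2j})$ for every $r$, so the Taylor series of $\epsilon$ converges in $\mathcal H$ throughout $\mathbb C$. At $t\in[0,1]$, its sum has inner product $R(t,s)$ with each $\epsilon(s)$. The sum therefore equals $\epsilon(t)$.

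In the stationary case, $\epsilon(t)\mapsto e^{i\omega t}$ is an isometry of $\mathcal H$ into $L^2(\nu)$. The map $z\mapsto e^{i\omega z}$ is holomorphic for $|\mathrm{Im}\,z|<y_0/2$. By the identity theorem, it stays in the image of $\mathcal H$. Thus $\epsilon$ extends to this strip, with $\|\epsilon(z)\|^2=M(2|\mathrm{Im}\,z|)$.

If $\mathcal E(h)>0$, Equation (2) shows that $T\epsilon(t)=\xi(t)$ defines a bounded linear operator on $\mathcal H$. In both cases above, $\xi(z)=T\epsilon(z)$ is then a holomorphic extension of $\xi$, and

$$\|\xi(z)\|\le C\|\epsilon(z)\|.\tag{A.1}$$

Let $f(w)=\sum f_jw^j$ be holomorphic with values in $L^2$ for $|w|<r_*\le\infty$. Since $\mathbb E\sum|f_j|r^j<\infty$ for $r<r_*$, the series has holomorphic paths almost surely. Write $\langle\cdot\rangle_r$ for the average over $|w|=r$, and put

$$S_f(r)=\mathbb E\langle|f|^2\rangle_r=\sum_j\|f_j\|^2r^{2j}.$$

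The following inequality is the main step.

**Lemma 1.** *Let $f$ and $x$ be holomorphic with values in $L^2$ for $|w|<r_*$. On a real interval about zero, suppose that $f$ is real, $\mathbb Ef^2=1$, and $F_0x=\psi_h(f)$, where $F_0$ is nonrandom, positive and continuous. Then, for some $C$ and all $0<r<r'<r_*$,*

$$S_f(r)\le C\log\{e+S_f(r')+S_x(r')\}\,\log\frac{er'}{r'-r}.$$

*Proof.* By continuity, almost every path satisfies $F_0x=\psi_h(f)$ on the whole interval. Fix one such path with $f(0)\ne0$. Its quotient $\psi_h(f)/x$ is a nonrandom meromorphic extension of $F_0$ to the disc. The identity $F_0x=\psi_h(f)$ then extends to the disc for almost every path. The identity $\mathbb Ef(w)^2=1$ also extends.

Put $\Lambda=\log|F_0|$ and $U=\mathrm{Re}\,f^2$. Away from the zeros and poles of $F_0$,

$$e^{\Lambda}|x|=|f|e^{-U/h},\qquad \mathbb EU=1.\tag{A.2}$$

If $U\le-1$, then $|f|\ge1$. Hence $U^-\le1+h\Lambda^++h\log^+|x|$ in all cases, and

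$$\mathbb E|U|=1+2\mathbb EU^-\le3+2h\Lambda^++2h\,\mathbb E\log^+|x|.\tag{A.3}$$

Let $\lambda(r)=\log\{e+S_f(r)+S_x(r)\}$. Jensen's inequality bounds both $\mathbb E\langle\log^+|f|\rangle_r$ and $\mathbb E\langle\log^+|x|\rangle_r$ by $\lambda(r)$. We next show that $\langle\Lambda^+\rangle_r\le C\lambda(r)$.

Choose an event $\Omega_0$ of positive probability on which $|f(0)|$ is bounded away from zero and infinity. Then $|x(0)|$ is bounded away from zero on $\Omega_0$. The functions $\log|f|$ and $\log|x|$ are subharmonic, and $\langle U\rangle_r=f(0)^2\ge0$. On $\Omega_0$, these facts and Equation (A.2) give

$$\langle\Lambda\rangle_r\le\langle\log^+|f|\rangle_r+C,\qquad \langle\log^-|f|\rangle_r\le\langle\log^+|f|\rangle_r+C.\tag{A.4}$$

Integrating the first inequality over $\Omega_0$ yields $\langle\Lambda\rangle_r\le C\lambda(r)$.

At a point where $\Lambda<0$, Equation (A.2) gives $\Lambda^-\le\log^+|x|+\log^-|f|+|U|/h$. Integrate this over $\Omega_0$ and use Equation (A.3) with $\Lambda^+=0$. The result is

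$$\mathbb P(\Omega_0)\Lambda^-\le3\,\mathbb E\log^+|x|+\mathbb E(1_{\Omega_0}\log^-|f|)+3/h.$$

This also holds where $\Lambda\ge0$. By the second inequality in Equation (A.4), $\langle\Lambda^-\rangle_r\le C\lambda(r)$. Therefore $\langle\Lambda^+\rangle_r\le C\lambda(r)$, and Equation (A.3) gives

$$\mathbb E\langle|U|\rangle_r\le C\lambda(r).$$

Since $f(0)$ is real, the Schwarz formula reads

$$f(w)^2=\frac1{2\pi}\int_0^{2\pi}\frac{r'e^{i\vartheta}+w}{r'e^{i\vartheta}-w}\,U(r'e^{i\vartheta})\,d\vartheta.$$

The modulus of the kernel has average at most $C\log\{er'/(r'-r)\}$ over $|w|=r$. Taking absolute values, averaging and taking expectations proves the lemma. ∎

We also use the doubling argument behind Borel's growth lemma (Hayman, 1964, Chapter 2). Let $S$ be continuous, increasing and unbounded on $(0,r_*)$. Suppose that, for large $s$, the equalities $S(r)=s$ and $S(r')=2s$ imply $\log(r'/r)\le\chi(s)$. The radii at which $S$ equals $2^js$ tend to $r_*$. Hence, whenever $S(r)$ is large,

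$$\log(r_*/r)\le\sum_{j\ge0}\chi\{2^jS(r)\}.\tag{A.5}$$

**Lemma 2.** *In Lemma 1, suppose also that $S_x\le CS_f$ and that $S_f$ is unbounded. Then $r_*<\infty$, and $S_f(r)=O\{\ell(r_*-r)\}$ as $r\uparrow r_*$.*

*Proof.* Lemma 1 allows $\chi(s)=C\exp(-cs/\log s)$. Doubling $s\ge4$ multiplies $s/\log s$ by at least $4/3$. Equation (A.5) therefore gives $\log(r_*/r)\le C\exp(-cs/\log s)$ for large $s=S_f(r)$. Thus $r_*$ is finite, and $s/\log s\le C\log\{1/(r_*-r)\}$ near $r_*$. Solving for $s$ gives the claim. ∎

### A.3. Proof of Theorem 1

Suppose that $\mathcal E(h)>0$. Put $f(w)=\epsilon(t_0+w)$ and $x=Tf$, taking $t_0=1/2$ in cases (i) and (ii). Both maps are entire, and $S_x\le CS_f$. By (C1), $f$ is nonconstant, so $S_f$ is unbounded.

*Case (i).* Lemma 2 contradicts $r_*=\infty$.

*Case (ii).* Since $\psi_h$ is bounded on horizontal strips, $\bar\psi$ is entire. It is bounded on $\mathbb R$, and it is nonconstant because $F>0$. It therefore has a nonzero Taylor coefficient of order at least two. Writing $\mathcal M(r,g)=\max_{|w|\le r}|g(w)|$, we obtain $\mathcal M(r,\bar\psi)\ge cr^2$ for $r\ge1$. Almost every path satisfies $Fx=\bar\psi(f)$ on $\mathbb C$.

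We use Pólya's inequality in the form given by Clunie (1970). If $g_1$ and $g_2$ are entire, $g_2(0)=0$ and $0<\alpha<1$, then

$$\mathcal M(r,g_1\circ g_2)\ge\mathcal M\Big(\frac{(1-\alpha)^2}{4\alpha}\mathcal M(\alpha r,g_2),\,g_1\Big).$$

For $0<\delta\le1$, apply it at radius $r(1+\delta)$ with $\alpha=1/(1+\delta)$, $g_1=\bar\psi(f(0)+\cdot)$ and $g_2=f-f(0)$. Put $\varrho=\delta^2\mathcal M(r,g_2)/8$. If $\varrho\ge2|f(0)|+2$, the disc of radius $\varrho$ about $f(0)$ contains the disc of radius $\varrho/2$ about zero. In all cases, therefore,

$$\varrho^2\le C\{1+f(0)^2+\mathcal M(r(1+\delta),x)\}.$$

The Cauchy–Schwarz inequality, applied to the series of $x$, gives

$$\mathbb E\mathcal M(r(1+\delta),x)\le C\delta^{-1/2}S_x\{r(1+\delta)^2\}^{1/2}.$$

Consequently,

$$S_f(r)\le C\delta^{-5}\big[1+S_f\{r(1+\delta)^2\}^{1/2}\big].$$

We may thus take $\chi(s)=Cs^{-1/10}$ in Equation (A.5). The sum converges, which contradicts $r_*=\infty$.

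*Case (iii).* Cauchy's estimates and the boundedness of $T$ give $\|f_j\|+\|x_j\|\le C^jj^{-j/N}$ for $j\ge1$. By the Chebyshev and Borel–Cantelli lemmas, almost every pair of paths has

$$|f_j|\le j\|f_j\|\quad\text{and}\quad|x_j|\le j\|x_j\|\quad\text{for all large }j.$$

Call a pair good if it has this property, has $f(0)\neq0$, and satisfies $F(t_0+w)x(w)=\psi_h(f(w))$ whenever $t_0+w\in[0,1]$. Almost every pair is good, and good paths have order at most $N$.

For good pairs $(u_1,v_1)$ and $(u_2,v_2)$, eliminating $F$ gives

$$\exp\{(u_2^2-u_1^2)/h\}=\frac{v_1u_2}{v_2u_1}\quad\text{on }\mathbb C.\tag{A.6}$$

A quotient of functions of order at most $N$ has order at most $N$. Thus $u_2^2-u_1^2$ is a polynomial of degree at most $N$.

Choose three good pairs with $u_1$ nonconstant and with $u_1(0)^2$, $u_2(0)^2$, $u_3(0)^2$ distinct. For $i\ne l$, each function $u_i\pm u_l$ has finitely many zeros. The two functions $(u_1\pm u_2)/(u_1-u_3)$ therefore take the values $0$, $1$ and $\infty$ finitely often. By Picard's theorem they are rational.

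Hence both the ratio and the product of $u_1+u_2$ and $u_1-u_2$ are rational. These two entire functions then have rational squares, so they are polynomials. In particular, $u_1$ is a polynomial.

It follows that all good paths of $f$ are polynomials of bounded degree. Then $\|f_j\|=\|x_j\|=0$ for large $j$, so $v_1$ and $v_2$ are polynomials too. The exponential in Equation (A.6) is now rational, and hence constant. Thus $(u_1+u_2)(u_1-u_2)$ is a nonzero constant. Both polynomial factors are constant, contradicting the choice of $u_1$. ∎

### A.4. Proof of Theorem 2

The function

$$\varphi(w)=\frac12+\frac{y_0}{\pi}\log\frac{1+w}{1-w}$$

maps the unit disc onto $|\mathrm{Im}\,z|<y_0/2$. Put $f=\epsilon\circ\varphi$ and $x=\xi\circ\varphi$. By Equation (A.1) and Lemma 2, $S_f(r)=O\{\ell(1-r)\}$. This bound is trivial if $S_f$ is bounded.

For $r\ge1/2$ and $\pi/4\le\vartheta\le3\pi/4$,

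$$2\,\mathrm{Im}\,\varphi(re^{i\vartheta})=\frac{2y_0}\pi\arctan\frac{2r\sin\vartheta}{1-r^2}\ge y_0-2y_0(1-r).$$

Since $M$ increases on $[0,y_0)$, we have $M\{y_0-2y_0(1-r)\}\le4S_f(r)$. This proves Equation (3).

For the rational quadratic covariance, $y_0=1/\theta$ and $M(y)=v(1-\theta^2y^2)^{-b}$, which violates Equation (3). ∎

### A.5. Proof of Theorem 3

We mix periodic curves with random phases and frequencies. The $k$th harmonic of each curve has weighted energy of order $A/k$. The score adds at most $e^{CA}/k^2$ beyond a fixed multiple of this energy. Spreading the logarithm of the frequency over an interval of length $e^{CA}$ absorbs the excess. Constants in this proof depend only on $h$.

*Step 1: A coefficient bound.* For $s\ge0$, write

$$\Phi_s(w)=(1-w)^{-1/2}\exp\Big(-\frac{s^2}2\,\frac{1+w}{1-w}\Big)=\sum_{n\ge0}\alpha_n(s)w^n,\qquad (1-w)\Phi_s(w)=\sum_{n\ge0}\gamma_n(s)w^n.$$

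The $\alpha_n$ are multiples of the even Hermite functions. We bound them by the classical energy method (Szegő, 1975, Chapter VII). Direct differentiation of $\Phi_s$ gives

$$\alpha_n''+(4n+1-s^2)\alpha_n=0,\qquad 2(n+1)\gamma_{n+1}=s\alpha_n'-(1+s^2)\alpha_n.$$

Also, $\alpha_n'(0)=0$, and $\alpha_n(0)=4^{-n}\binom{2n}n$ lies between two positive multiples of $(1+n)^{-1/2}$.

The function $(\alpha_n')^2+(4n+1-s^2)\alpha_n^2$ has derivative $-2s\alpha_n^2\le0$. For $n\ge s^2$, it follows that $|\alpha_n(s)|\le C(1+n)^{-1/2}$ and $|\alpha_n'(s)|\le C$. For all $n$, the bound $|\Phi_s(w)|\le|1-w|^{-1/2}$ and Cauchy's formula give $|\alpha_n(s)|\le C$. Together these yield

$$|\alpha_n(s)|\le\frac C{\sqrt{1+n}}+\frac{C(1+s^2)}{1+n},\qquad |\gamma_n(s)|\le\frac{C(1+s^2)}{1+n}.\tag{A.7}$$

*Step 2: Periodic curves.* For $0<q\le e^{-1/2}$, put

$$P(\vartheta)=\frac{1-q^2}{|1-qe^{i\vartheta}|^2},\qquad D=1/P,\qquad g_s=P^{1/2}e^{-s^2P}.$$

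For a periodic function $g$ with Fourier coefficients $\hat g(k)$, write $g[k]=q^{-|k|}\hat g(k)$. Define

$$|g|_\infty=\sup_k(1+|k|)|g[k]|,\qquad |g|_1=\sum_k(1+|k|)|g[k]|.$$

The weights are submultiplicative. Therefore $|g\tilde g|_1\le|g|_1|\tilde g|_1$ and $|g\tilde g|_\infty\le|g|_\infty|\tilde g|_1$. Moreover, $|D|_1=(5+q^2)/(1-q^2)\le9$.

With $w=qe^{i\vartheta}$, we have

$$g_s=(1-q^2)^{1/2}|\Phi_s(w)|^2,\qquad Dg_s=(1-q^2)^{-1/2}|(1-w)\Phi_s(w)|^2.$$

For $k\ge0$, this gives $g_s[k]=(1-q^2)^{1/2}\sum_n\alpha_{n+k}\alpha_nq^{2n}$, with a similar formula for $Dg_s$. By Equation (A.7) and $|\alpha_n|\le C$, uniformly in $q$,

$$g_0[k]\ge\frac c{\sqrt{1+k}},\qquad |g_s[k]|\le\frac C{\sqrt{1+k}}+\frac{C(1+s^2)}{1+k},\qquad |Dg_s|_\infty\le C(1+s^2)^2.\tag{A.8}$$

The first kind of curve is $u=(AP)^{1/2}$ with $1\le A\le4$. Here $\psi_h(u)=A^{1/2}g_s$ with $s^2=A/h$. Equation (A.8) gives

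$$c/k\le u[k]^2\le C/k,\qquad \psi_h(u)[k]^2\le Cu[k]^2,\qquad k\ge1.\tag{A.9}$$

The second kind is $u=(AP)^{1/2}(1-D^2)$ with $A\ge1$. On the real line, $u^2\le CAq^2$. Since $A^{-1/2}u=g_0-D\cdot Dg_0$ and $|D\cdot Dg_0|_\infty\le C$,

$$cA/k-CA/k^2\le u[k]^2\le CA/k,\qquad k\ge1.\tag{A.10}$$

Further, $u^2=A(P-2D+D^3)$. With $s^2=A/h$, this gives

$$\psi_h(u)=A^{1/2}\{g_s+Dg_s\,Q(D)\},\qquad Q(z)=\frac{(1-z^2)e^{s^2(2z-z^3)}-1}z.$$

The function $Q$ is entire, and its power series gives $|Q(D)|_1\le e^{CA}$. By Equation (A.8), $\psi_h(u)[k]^2\le CA/k+e^{CA}/k^2$. Combining this with Equation (A.10), we find a constant $C_1$, independent of $A$ and $q$, such that

$$\psi_h(u)[k]^2\le Cu[k]^2+e^{C_1A}/k^2,\qquad k\ge1.\tag{A.11}$$

*Step 3: The process.* Take $1\le A_1<A_2<\cdots$ tending to infinity, and put $b_j=e^{C_1A_j}$. Draw an index $I$ with $\mathbb P(I=0)=1/4$ and $\mathbb P(I=j)=p_j=(3/4)2^{-j}$ for $j\ge1$. Then draw a frequency $N$ as follows.

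- If $I=0$, let $\log N$ be uniform on $[0,1]$, and let $u$ be of the first kind with $A=A_0$.
- If $I=j\ge1$, let $\log N$ be uniform on $[b_j,2b_j]$, and let $u$ be of the second kind with $A=A_j$.

In both cases, take $q=e^{-N/2}$. With an independent symmetric sign $\varsigma$ and an independent uniform phase $\Theta$, set

$$\epsilon(t)=\varsigma\,u(Nt+\Theta).$$

Choose $A_1$ so large that $u^2\le\min(1,h/10)$ whenever $I\ge1$. Since $P$ has mean one, some $A_0\in[1,4]$ makes the variance equal to one. The process is bounded, symmetric and strictly stationary, and it satisfies (C1).

We have $\psi_h'(x)>0.7$ for $x^2\le h/10$, and $\psi_h'\ge-1$ everywhere. Thus $F>0.7\cdot\frac34-\frac14>0$, and (C2) holds.

*Step 4: Positive efficiency.* The spectral measures of $\epsilon$ and $\psi_h(\epsilon)$ are

$$\nu=\mathbb E\sum_ke^{-|k|N}u[k]^2\,\delta_{kN},\qquad \nu_\psi=\mathbb E\sum_ke^{-|k|N}\psi_h(u)[k]^2\,\delta_{kN}.$$

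Given $I=j\ge1$, the variable $kN$ has density at most $1/(b_j\omega)$ for each $k\ge1$. Equations (A.9) and (A.11) therefore give, on $(0,\infty)$,

$$\nu_\psi(d\omega)\le C\nu(d\omega)+\Big(\sum_{j\ge1}p_j\sum_{k\ge1}k^{-2}\Big)\frac{e^{-\omega}}\omega1_{\{\omega\ge1\}}\,d\omega.$$

For $\omega\ge1$, the component $I=0$ alone gives $\nu$ a density of at least

$$c\,\frac{e^{-\omega}}\omega\sum_{\omega/e\le k\le\omega}\frac1k\ \ge\ c\,\frac{e^{-\omega}}\omega.\tag{A.12}$$

It also gives $\nu$ an atom at zero. Both measures are finite and symmetric, so $\nu_\psi\le C\nu$ on $\mathbb R$. Hence $\mathcal E(h)\ge F^2/C>0$.

*Step 5: Growth.* For $0<\delta<1$, the positive frequencies contribute

$$\mathbb E\sum_{k\ge1}e^{-\delta kN}u[k]^2$$

to $M(1-\delta)$, and the other frequencies contribute at most one. Given $I=0$, the sum is bounded by Equation (A.9). Given $I=j\ge1$, it is at most $CA_j\sum_{k\ge1}\exp(-\delta ke^{b_j})$, which is bounded in $j$. Thus $M(1-\delta)$ is finite. Equation (A.12) gives $M(1)=\infty$, so $y_0=1$.

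Put $d_j=e^{-3b_j}$. If $I=j$ and $k\le e^{b_j}$, then $d_jkN\le1$. For large $j$, Equation (A.10) gives

$$M(1-d_j)\ge cp_jA_jb_j\ge cp_j\ell(d_j).$$

Finally, let the $A_j$ increase so fast that $\eta(d_j)\le p_j^2$. The ratio in the theorem is then at least $c/p_j$ at $\delta=d_j$, and this tends to infinity. ∎

### A.6. Proof of Theorem 4

Take $v=1$, and put $f(w)=\epsilon(1/2+w)$. Then

$$0<\|f_j\|^2=\theta^{2j}(2j-1)!!/(j!)^2\le C^jj^{-j},\qquad j\ge1.$$

Suppose that $\mathcal D_j>j^{-(1-\kappa)j}$ for all large $j$. Then $\|\xi^{(j)}(t)/j!\|^2\le C^jj^{-\kappa j}$, uniformly in $t$ by stationarity. By Taylor's formula, $x(w)=\xi(1/2+w)$ has an entire extension. The two coefficient bounds give

$$\log\{e+S_f(r)+S_x(r)\}=O(r^{2/\kappa}).$$

Lemma 1 with $r'=2r$ now gives $S_f(r)=O(r^{2/\kappa})$. This is impossible, since every $\|f_j\|$ is positive.

For Gaussian errors, use Equation (5) with $L=1$. Choose $b>0$ with $ae^b<1$. The bound $(2l+1)^j\le j!\,b^{-j}e^{b(2l+1)}$ gives $1/\mathcal D_j\le(Cj)^j$. ∎
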